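\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\bar\ell}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\MaxSE}{\mathrm{MaxSE}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\title{Asymptotically Exact Prefix-Sum Error for\\ Amplified Matrix Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest prefix-sum error that $(\eps,\delta)$-DP training can achieve by combining random batching with correlated noise. There are $n$ rounds. Examples are sampled independently of each other, each joins any given round with probability $k/n$, and the number of rounds it joins has second moment at most $2k^2$. As $n\to\infty$ and $\ell=\ln(\eps/\delta)\to\infty$ with $\eps$ bounded, we show that the optimum over all such samplers and all correlation matrices, for the worst round's mean squared error, is
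\[
(1+o(1))\left(\frac{2k^2\ell}{\eps^2}+\frac{\ell\ln\ln n}{\pi^2}+\frac{\ln n}{2\pi^2}\right),
\]
uniformly in $k$. For the error averaged over rounds, the first term is multiplied by $4/9$. An explicit construction attains both bounds against adaptive gradients, under Poisson sampling or under balls-in-bins batching redrawn every epoch. In the high-dimensional limit, no mechanism that sees only the batch sums does better. For fixed $k$ and $\eps$, reusing the same bins in every epoch multiplies the optimal error by $k+o(1)$. Our main tools are (i) a multiscale analysis of the likelihood ratio as a Gaussian multiplicative chaos, and (ii) a scan attack that adapts to the spectrum of the noise.
\end{abstract}

\section{Introduction}

Differentially private (DP) training has two main ways to reduce noise. Privacy amplification hides the rounds in which an example is used. Correlated noise, or the matrix mechanism \cite{kairouz,denisov}, releases $\bx+\bC^{-1}\bz$, where the rows of $\bx$ are the batch gradient sums and $\bz$ is i.i.d.\ Gaussian, so that later noise cancels earlier noise.

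Choquette-Choo, Ganesh, Haque, Steinke and Thakurta \cite{nearexact} showed how to account for both effects almost exactly under balls-in-bins batching. They then minimized the amplified prefix-sum error numerically over Toeplitz $\bC$. Their work leads to three questions that numerical accounting cannot settle. What is the value of this optimization problem? Which matrices attain it? How much does the choice of batching scheme matter?

\begin{center}
\textit{We determine the optimal amplified error, including its leading constant, as the number of rounds and $\eps/\delta$ tend to infinity with $\eps$ bounded.}
\end{center}

\subsection{Our Contributions}

Let $n$ be the number of rounds and $k$ the expected number of participations of an example. Put
\begin{equation}\label{eq:GL}
\ell=\ln\frac{\eps}{\delta},\qquad G=\frac{2k^2\ell}{\eps^2},\qquad L=L_n=\frac{\ln n+2\ell\ln\ln n}{2\pi^2}.
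\end{equation}
All asymptotic claims are for $n,\ell\to\infty$, at any relative rates, with $\eps$ bounded. We consider \emph{balanced} samplers (Definition~\ref{def:sampler}). These treat examples independently, have equal expected batch sizes, and give each example a participation count with second moment at most $2k^2$.

\mypar{The optimal error} Over all balanced samplers and all $\bC$, the optimal worst-round squared error is $(1+o(1))(G+L)$. The optimal round-averaged squared error, the square of the RMSE objective of \cite{nearexact}, is $(1+o(1))(\frac49G+L)$ (Theorem~\ref{thm:main}).

The term $G$ is asymptotically the variance needed to release a single sum of sensitivity $k$. So under amplification, the price of releasing all $n$ prefix sums is \emph{additive}, and to leading order it depends on $\eps$ only through $\ell$. Without amplification and with $k=1$, the price is a \emph{multiplicative} factor $\ln^2n/\pi^2$. For example, with $k=1$, constant $\eps$ and $\delta=1/n$, the optimal error falls from $\Theta(\log^3n)$ to $(1+o(1))\ln n\ln\ln n/\pi^2$.

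\mypar{An explicit optimal mechanism} For the worst-round error, an optimal $\bC$ is a non-negative mixture of damped square-root matrices. For the averaged error, we run such a matrix with idle rounds inserted. The same matrices work for Poisson sampling, for $k$-out-of-$n$ random allocation, and for balls-in-bins batching redrawn every epoch. These three samplers are therefore all asymptotically optimal.

\mypar{Optimality beyond Gaussian noise} As the dimension tends to infinity, the same lower bounds hold for every mechanism that sees the data only through the batch sums (Theorem~\ref{thm:sum}). The mechanism need not be linear, Gaussian or online.

\mypar{The cost of reusing bins} The scheme of \cite{nearexact} draws the bins once and reuses them for $k$ epochs. For fixed $k$ and $\eps$, its optimal error is $(1+o(1))kL$, against $(1+o(1))L$ when the bins are redrawn (Theorem~\ref{thm:reuse}).

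\mypar{Where the formula comes from} The following picture is only for orientation. For the square-root matrix, $(\bC^\top\bC)_{t,t'}$ is roughly proportional to $\ln(n/|t-t'|)$. The likelihood ratio of the dominating pair is then a discrete Gaussian multiplicative chaos. Let $V(s)$ be the squared signal-to-noise ratio available for locating a participation among $e^s$ time blocks. Privacy holds roughly when
\[
V(s)/2+\sqrt{2\ell V(s)}\le s\quad\text{for all }s,
\]
and the error is roughly $\pi^{-2}\int_1^{\ln n}ds/V'(s)$. Taking equality in the constraint gives $L$. The term $\ln n/(2\pi^2)$ corresponds to the critical slope $V'=2$, at which the chaos degenerates.

\subsection{Background and Prior Work}

Write $\sigma_{\eps,\delta}^2$ for the variance of the Gaussian mechanism with sensitivity one. In our regime it is $(1+o(1))2\ell/\eps^2$.

\mypar{Correlated noise without amplification} For one participation, the optimal factorization has squared error $(1+o(1))\sigma_{\eps,\delta}^2\ln^2n/\pi^2$, attained by the square root \cite{fhu,huu}. For $k$ separated participations the optimal averaged error is $\Theta(\sigma_{\eps,\delta}^2(k\log^2n+k^2))$ \cite{bisr}. The damped square root that we use as a building block appears in \cite{provably}.

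\mypar{Amplification with correlated noise} Banded matrices can be amplified by cyclic Poisson sampling \cite{banded}, min-sep sampling \cite{minsep} and random allocation \cite{better}. General non-negative matrices can be handled by conditional composition \cite{mmcc}, Monte Carlo accounting \cite{nearexact} and R\'enyi accounting \cite{sk}. For independent noise, see \cite{chua,fs}. This line of work mainly evaluates the privacy of a given mechanism. Dong and Ganesh \cite{minsep} also observe that sampled mechanisms behave like full-batch ones as the noise tends to infinity, which is the source of our term $G$. They suggest that the limited randomness of reused bins has a cost. We know of no earlier sharp lower bound over all matrices and samplers.

\mypar{Techniques we borrow} The degeneracy threshold for multiplicative chaos is due to Kahane \cite{kahane}. Truncating paths that grow too fast is standard in that theory \cite{berestycki}, as is writing a logarithmic kernel as a sum of triangular ones \cite{bm}. Likelihood ratios of this type arise in detection problems on trees \cite{maze}. Our reduction to additive noise follows the idea of \cite{bdkt}. High-dimensional optimality of Gaussian noise among additive mechanisms, for one query, is studied in \cite{wbp}.

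\subsection{Comparison to the Amplified Binary Tree}

The closest earlier result is that of Choquette-Choo, Ganesh, Steinke and Thakurta \cite{mmcc}. For one shuffled epoch and non-adaptive inputs, their analysis of the binary tree mechanism gives squared error
\[
O\big(\sigma_{\eps,\delta}^2\log n\cdot\min\{\log n,\log\log(1/\delta)\}\big).
\]
This already shows that amplification can remove one logarithm when $\eps$ and $\delta$ are constant. At $\delta=1/n$ and constant $\eps$ it gives $O(\log^2n\log\log n)$, a factor $\log n$ above our rate. We replace the product by a sum, find the constants, allow adaptivity and any number of epochs, and prove matching lower bounds. The models differ in one respect: shuffling makes the examples' participations dependent, and we do not treat it.

\subsection{Future Directions}

Our results are asymptotic, and the $o(1)$ terms decay slowly. We make no claim about gains at practical values of $n$. Finding the second-order terms, allowing $\eps\to\infty$, and attaining the optimum with few noise buffers are natural next steps. Our lower bounds also leave open what a mechanism can gain by inspecting individual gradients.

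\section{Samplers, Error Metrics and Dominating Pairs}

Each example draws a set $S\subseteq[n]$ of rounds from a common distribution, the \emph{sampler}, independently of the other examples. In each round $t\in S$ it contributes a gradient in the unit ball of $\R^d$, which may depend on earlier outputs. Row $t$ of $\bx\in\R^{n\times d}$ is the sum of the contributions in round $t$.

\begin{definition}\label{def:sampler}
Let $1\le k\le n$. A sampler is \textbf{balanced} if $\Pr[t\in S]=k/n$ for all $t$ and $\E|S|^2\le2k^2$. A balanced sampler is \textbf{sub-Poissonian} if for all $y\in[0,\infty)^n$,
\begin{equation}\label{eq:subP}
\E\prod_{t\in S}y_t\le\exp\Big(\frac kn\sum_{t=1}^n(y_t-1)\Big).
\end{equation}
\end{definition}

Poisson sampling is sub-Poissonian, because $y\le e^{y-1}$. For the same reason so is \emph{redrawn balls-in-bins}, where $n=kb$ and an example picks an independent uniform round in each of $k$ epochs. A uniform $k$-subset of $[n]$ is sub-Poissonian by Maclaurin's inequality. \emph{Reused balls-in-bins}, where $S=\{i,i+b,\dots,i+(k-1)b\}$ for one uniform $i\in[b]$, is balanced.

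The correlated noise mechanism releases $\bx+\bC^{-1}\bz$ row by row. Here $\bC$ is invertible and lower-triangular, and $\bz$ is standard Gaussian, so the noise multiplier is absorbed into $\bC$. We call the mechanism $(\eps,\delta)$-DP if it is so in every dimension $d$, for adaptive gradients, under the add-remove adjacency. With $\bA$ the lower-triangular all-ones matrix, its errors are
\[
\MaxSE=\max_t\|(\bA\bC^{-1})_{t,:}\|_2^2,\qquad \MSE=\tfrac1n\|\bA\bC^{-1}\|_F^2 .
\]

\begin{theorem}\label{thm:main}
Let $n\to\infty$ and $\eps/\delta\to\infty$ with $\eps$ bounded, and let $1\le k\le n$ vary arbitrarily.
\begin{enumerate}
\item There are $\bC_1,\bC_2$ that are $(\eps,\delta)$-DP under every sub-Poissonian sampler and satisfy
\[
\MaxSE(\bC_1)\le(1+o(1))(G+L),\qquad \MSE(\bC_2)\le(1+o(1))(\tfrac49G+L).
\]
The matrix $\bC_1$ is non-negative and Toeplitz.
\item Every $\bC$ that is $(\eps,\delta)$-DP under some balanced sampler satisfies
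\[
\MaxSE(\bC)\ge(1-o(1))(G+L),\qquad \MSE(\bC)\ge(1-o(1))(\tfrac49G+L).
\]
\end{enumerate}
\end{theorem}

\mypar{Conventions} We fix a small $\eta>0$, prove the bounds up to factors $1\pm O(\eta)$, and then let $\eta\to0$. Constants in $O(\eta)$ are absolute. All other implied constants may depend on $\eta$ and on the bound on $\eps$. Inequalities are claimed once $n$ and $\ell$ are large enough. We write $h=\ln n$, and $\varphi,\Phi,\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail.

For $x\ge0$ define
\[
V_\ell(x)=2\big(\sqrt{x+\ell}-\sqrt\ell\big)^2,\qquad v_\ell(x)=V_\ell'(x)=2\Big(1-\sqrt{\tfrac{\ell}{x+\ell}}\Big).
\]
The function $v_\ell$ is increasing and concave, with $v_\ell(0)=0$ and $v_\ell(x)\le\min\{2,x/\ell\}$. Direct calculation gives
\begin{equation}\label{eq:V}
\frac{V_\ell}2+\sqrt{2\ell V_\ell}=x,\qquad
\frac{V_\ell}{v_\ell^2}=\frac{x+\ell}2,\qquad
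\frac12+\frac\ell x\le\frac1{v_\ell}\le\frac12+\frac\ell x+\frac12\sqrt{\frac\ell x}.
\end{equation}

\mypar{Dominating pairs} Let $H_\alpha(P,Q)=\sup_E\,(P(E)-\alpha Q(E))$ be the hockey-stick divergence. It does not increase under post-processing. Let $\one_S$ be the indicator vector of $S$.

\begin{lemma}[{\cite[Lemma 4.5]{mmcc}, applied as in \cite[Lemma 3.2]{nearexact}}]\label{lem:dom}
Let $\bC$ be non-negative and lower-triangular, and take any sampler. Let $P=\E_S\,N(\bC\one_S,I)$ and $Q=N(0,I)$. If $H_{e^\eps}(P,Q)\le\delta$ and $H_{e^\eps}(Q,P)\le\delta$, then the correlated noise mechanism is $(\eps,\delta)$-DP.
\end{lemma}

Lemma 3.2 of \cite{nearexact} is stated for balls-in-bins. Its proof conditions on the other examples, bounds the row norms of the remaining contribution by $\bC\one_S$, and invokes \cite[Lemma 4.5]{mmcc}, which allows any mixture weights. So it applies to every sampler. The next lemma, proved in Appendix~\ref{app}, lets us check only one of the two divergences.

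\begin{lemma}\label{lem:oneside}
If $P$ is a finite mixture of translates of $Q=N(0,I)$ and $\eps\ge0$, then $H_{e^\eps}(Q,P)\le H_{e^\eps}(P,Q)$.
\end{lemma}

\section{Multiscale Accounting for Correlated Noise Mechanisms}

We split the Gram matrix into layers and cap the partial likelihood ratio of each round after each layer. The capped ratio concentrates, and the caps are rarely reached. This gives a non-asymptotic privacy bound.

\begin{theorem}\label{thm:multi}
Let $S$ be sub-Poissonian, let $B$ have $n$ columns, and let $P=\E_S\,N(B\one_S,I)$ and $Q=N(0,I)$. Suppose $B^\top B\preceq K_0+\dots+K_m$, where each $K_j$ is positive semidefinite with non-negative entries. Assume that:
\begin{itemize}
\item the row sums of $K_j$ are at most $\Gamma_j$, and the average row sum of $K_0$ is at most $\bar\Gamma$;
\item the diagonal of $K_{\le j}=K_0+\dots+K_j$ is at most $U_j$, where $0<U_0\le\dots\le U_m$.
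\end{itemize}
Take $\bl>0$ and thresholds $\theta_j=U_j/2+\sqrt{2\bl U_j}+\zeta_j$ with $\zeta_j\ge0$. Put $\lambda_j=\sqrt{2\bl/U_j}$ and
\[
\nu=\frac1n\Big(e^{2\theta_0}\bar\Gamma+\sum_{j\ge1}e^{\theta_j}\Gamma_j\Big),\qquad
\nu'=\frac1n\sum_{j\ge0}e^{\theta_j}\Gamma_j,\qquad
J=\frac2\nu\Big(\sqrt{1+\eps/k}-1\Big)^2 .
\]
If $J>\eps$, then
\[
H_{e^\eps}(P,Q)\le\frac{\eps\,e^{\eps-J}}{J-\eps}+k\,e^{1+k\lambda_0\nu'-\bl}\sum_{j}e^{-\lambda_j\zeta_j}.
\]
\end{theorem}

\begin{proof}
Let $B'$ be the matrix obtained by stacking the $K_j^{1/2}$. Then $B=TB'$ for a contraction $T$. Applying $T$ and adding $N(0,I-TT^\top)$ maps $N(B'x,I)$ to $N(Bx,I)$. By post-processing we may assume $B=B'$.

Write the observation as $(z_0,\dots,z_m)$, and let
\[
X_j=K_j^{1/2}z_j,\qquad Y_j(t)=\sum_{i\le j}\big(X_i(t)-\tfrac12K_i(t,t)\big),\qquad P_S=N(B\one_S,I).
\]
Since off-diagonal entries are non-negative, $dP_S/dQ\le\prod_{t\in S}e^{Y_m(t)}$. Call round $t$ \emph{tame} if $Y_j(t)\le\theta_j$ for all $j$. Define capped weights by $R_{-1}(t)=1$ and
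\[
R_j(t)=\min\big\{e^{\theta_j},\,R_{j-1}(t)e^{X_j(t)-K_j(t,t)/2}\big\},\qquad M_j=\frac1n\sum_tR_j(t).
\]
If $t$ is tame then $R_m(t)=e^{Y_m(t)}$. By \eqref{eq:subP}, the sets $S$ with only tame rounds contribute at most $e^{k(M_m-1)}$ to $dP/dQ$. Since $H_{e^\eps}(P,Q)=\E_Q(dP/dQ-e^\eps)_+$,
\begin{equation}\label{eq:split}
H_{e^\eps}(P,Q)\le\E_Q\big(e^{k(M_m-1)}-e^\eps\big)_++\sum_{j}\sum_t\E_S\big[1\{t\in S\}\,P_S(Y_j(t)>\theta_j)\big].
\end{equation}

\emph{The first term.} Let $\psi(M)=M-1$ for $M\le1$ and $\psi(M)=2(\sqrt M-1)$ for $M\ge1$. This function is concave and increasing, with $\psi'(M)^2=\min\{1,1/M\}$. Condition on $z_0,\dots,z_{j-1}$ under $Q$. Then $\E M_j\le M_{j-1}$, so $\E\psi(M_j)\le\psi(M_{j-1})$. Almost everywhere, $\nabla_{z_j}M_j=\frac1nK_j^{1/2}\tilde R$ for a vector $\tilde R$ with $0\le\tilde R\le R_j\le e^{\theta_j}$. Hence
\[
\|\nabla_{z_j}M_j\|^2=\frac{\tilde R^\top K_j\tilde R}{n^2}\le\frac{e^{\theta_j}\Gamma_j}{n}M_j,
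\qquad
\|\nabla_{z_0}M_0\|^2\le\frac{e^{2\theta_0}\bar\Gamma}{n}.
\]
So $\psi(M_j)$ is Lipschitz in $z_j$, and the squared Lipschitz constants sum to at most $\nu$. A $c$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\E e^{\lambda(f-\E f)}\le e^{\lambda^2c^2/2}$ \cite[Theorem 5.5]{blm}. Applying this layer by layer gives $\E_Qe^{\lambda\psi(M_m)}\le e^{\lambda^2\nu/2}$ for $\lambda\ge0$. Therefore, for $y>0$,
\[
Q\big(k(M_m-1)>y\big)\le e^{-J(y)},\qquad J(y)=\frac2\nu\big(\sqrt{1+y/k}-1\big)^2.
\]
The function $J(\cdot)$ is convex and vanishes at $0$, so $J(y)\ge Jy/\eps$ for $y\ge\eps$. The first term of \eqref{eq:split} is thus at most $\int_\eps^\infty e^{y-Jy/\eps}dy=\eps e^{\eps-J}/(J-\eps)$.

\emph{The second term.} Fix $j$ and $t$. Under $P_S$ with $t\in S$, the variable $Y_j(t)$ is Gaussian with variance at most $U_j$. Its mean is at most $U_j/2+\sum_{t'\in S\setminus t}K_{\le j}(t,t')$. The Chernoff bound with parameter $\lambda_j$ gives
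\[
P_S(Y_j(t)>\theta_j)\le e^{-\bl-\lambda_j\zeta_j}\prod_{t'\in S\setminus t}y_{t'},\qquad y_{t'}=e^{\lambda_jK_{\le j}(t,t')}.
\]
Applying \eqref{eq:subP} with these $y_{t'}$ and with $y_t=n/k$ gives
\[
\E_S\Big[1\{t\in S\}\prod_{t'\in S\setminus t}y_{t'}\Big]\le\frac kn\exp\Big(1+\frac kn\sum_{t'\ne t}(y_{t'}-1)\Big).
\]
For $i\le j$ we have $\lambda_jK_{\le i}(t,t')\le\lambda_iU_i\le\theta_i$. Telescoping over the layers gives $y_{t'}-1\le\lambda_j\sum_{i\le j}e^{\theta_i}K_i(t,t')$. So the last exponent is at most $1+k\lambda_0\nu'$. Summing over $t$ and $j$ finishes the proof.
\end{proof}

\section{An Optimal Correlation Matrix}\label{sec:upper}

This section proves part 1 of Theorem~\ref{thm:main}.

\subsection{The construction}

\mypar{Idle rounds} Take positive integers $g_1\le\dots\le g_n=O(1)$, to be chosen later. Put
\[
p_t=g_1+\dots+g_t,\qquad \kappa=\frac1n\sum_t\frac1{g_t}.
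\]
We run a Toeplitz mechanism for $p_n$ rounds. Real round $t$ is placed at position $p_t$, and all other batches are empty. In real round $t$ we release the sum of the outputs at positions in $(p_{t-1},p_t]$, where $p_0=0$. The added noise is a non-degenerate Gaussian vector, so this is a correlated noise mechanism on $n$ rounds. It is a post-processing of the padded mechanism, and its error in round $t$ is the padded error at position $p_t$. When all $g_t=1$ there is no padding.

\mypar{The Toeplitz matrix} Let
\[
q=\max\{k/\eps,(\ln h)^{1/4}\},\qquad \bl=\ell+\ln q,\qquad Z=\frac{n}{q^2\ell},\qquad V=V_{\bl},\qquad v=v_{\bl}.
\]
Then $q\to\infty$, $k=O(q)$, $\bl\le\ell\ln q$ and $2q^2\ell\le G+o(L)$. Define time scales $T_j$ and amplitudes $a_j>0$ by
\begin{align*}
T_0&=\frac n{\min\{q,\sqrt n\}},& a_0^2&=\frac{(1-4\eta)Z}{2\kappa T_0},\\
T_j&=nq^{-5}e^{-j},& a_j^2&=\pi(1-\eta)^5v(j)\qquad(j\ge1),
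\end{align*}
and set $a_{-1}=0$. Since $a_0^2=O(1/(q\ell))$ and $a_1^2=\Theta(1/\bl)$,
\begin{equation}\label{eq:a0}
a_0^2\ln q=o(a_1^2).
\end{equation}
In particular the $a_j$ increase. Let $m\le h$ be the number of $j\ge1$ with $T_j\ge1$, and let $\rho_j=1-1/T_j$. Our matrix is $\bC_{t,t'}=c_{t-t'}$ for $t\ge t'$, where
\[
C(z)=\sum_{t\ge0}c_tz^t=\sum_{j=0}^m\frac{a_j-a_{j-1}}{\sqrt{1-\rho_jz}}.
\]
Explicitly, $c_t=s_t\sum_{j\le m}(a_j-a_{j-1})\rho_j^t$, with
\[
s_t=\binom{2t}t4^{-t}=\int_0^1\frac{y^t\,dy}{\pi\sqrt{y(1-y)}}.
\]
So $(c_t)$ is the moment sequence of a measure on $[0,\rho_0]$. It is positive, decreasing and log-convex. The \emph{Gram kernel} $\gamma(r)=\sum_tc_tc_{t+r}$ is also such a moment sequence. It is convex, decreases geometrically to $0$, and satisfies $\sum_{r\in\mathbb Z}\gamma(|r|)=C(1)^2$.

We have $\sum_{j\ge1}a_j\sqrt{T_j}=O(\sqrt{nq^{-5}/\ell})=o(\sqrt Z)$ and $a_0=o(\sqrt Z)$. Hence $C(1)=a_0\sqrt{T_0}+o(\sqrt Z)$ and $c_0=o(\sqrt Z)$, which give
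\begin{equation}\label{eq:C1}
\kappa\,C(1)^2=(1-4\eta+o(1))Z/2,\qquad \gamma(0)\le c_0C(1)=o(Z).
\end{equation}

\subsection{Privacy}

Let $\chi(y)=\sqrt y$ for $y\le1$ and $\chi(y)=3+\frac1\pi\ln y$ for $y>1$.

\begin{lemma}\label{lem:gram}
For every real $y>0$, we have $\gamma(\lfloor y\rfloor)\le\sum_{j\ge0}(a_j^2-a_{j-1}^2)\,\chi(T_j/y)$.
\end{lemma}

\begin{proof}
Let $r=\lfloor y\rfloor$. Expand $c_tc_{t+r}$ and group the pairs of indices by their maximum $j$. This gives
\[
\gamma(r)\le\sum_{j\le m}(a_j^2-a_{j-1}^2)\sum_ts_ts_{t+r}\rho_j^t.
\]
We use the standard bounds $s_t\le(t+1)^{-1/2}$ and $s_t\le(\pi t)^{-1/2}$. If $T_j\le r+1$, the inner sum is at most $s_r\sqrt{T_j}\le\sqrt{T_j/(r+1)}$. Otherwise the terms with $t\le r$ total at most $2$, and the others total at most
\[
\sum_{t>r}\frac{e^{-t/T_j}}{\pi t}\le\frac1\pi\Big(2+\ln\frac{T_j}{r+1}\Big).
\]
In both cases the inner sum is at most $\chi(T_j/(r+1))\le\chi(T_j/y)$.
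\end{proof}

Define
\[
U_0=\frac{\eta^2}{8\bl},\quad\theta_0=\eta,\qquad\quad
U_j=(1-\eta)^4V(j+20),\quad\theta_j=(1-\eta)(j+20)\quad(j\ge1).
\]
The $U_j$ increase, since $V(21)\sim441/(2\bl)$.

\begin{lemma}\label{lem:layers}
The kernel $\gamma$ is a finite sum of non-negative, non-increasing, positive semidefinite kernels $\gamma_0,\gamma_1,\dots$ such that, with $\Gamma_j=\sum_{r\in\mathbb Z}\gamma_j(|r|)$,
\[
\sum_{i\le j}\gamma_i(0)\le U_j-\frac{\eta^2}{16\bl}\quad\text{for all }j,\qquad
\Gamma_0\le C(1)^2,\qquad\sum_{j\ge1}e^{\theta_j}\Gamma_j=o(Z).
\]
\end{lemma}

\begin{proof}
By convexity,
\[
\gamma(r)=\sum_{w\ge1}\Delta_w(w-r)_+,\qquad\Delta_w=\gamma(w-1)-2\gamma(w)+\gamma(w+1)\ge0.
\]
The kernel $(w-|t-t'|)_+$ is the overlap of two intervals of length $w$. So it is positive semidefinite, with row sum $w^2$ over $\mathbb Z$. Let $w_{-1}=\infty$, $w_0=nq^{-3}$ and $w_j=T_j/\eta$ for $j\ge1$. Let $\gamma_j$ collect the terms with $w_j<w\le w_{j-1}$. For $0<y<w_j$ we have
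\begin{equation}\label{eq:cum}
\sum_{i\le j}\gamma_i(0)=\sum_{w>w_j}w\Delta_w\le\frac{\gamma(\lfloor y\rfloor)}{1-y/w_j}.
\end{equation}

For $j=0$ take $y=w_0/2$. Lemma~\ref{lem:gram} and \eqref{eq:a0} give
\[
\gamma_0(0)=O(a_0^2\ln q)+O\Big(\sum_{i\ge1}a_i^2q^{-1}e^{-i/2}\Big)=o(1/\bl).
\]

For $j\ge1$ take $y=T_j$. Concavity of $v$ gives $a_i^2-a_{i-1}^2\le a_1^2$ for $i\ge2$. So the terms with $i>j$ in Lemma~\ref{lem:gram} total at most $2a_1^2$. We sum the other terms by parts, and use $T_0/T_1\le eq^5$ and \eqref{eq:a0}:
\[
\gamma(\lfloor T_j\rfloor)\le\frac1\pi\sum_{i=1}^{j-1}a_i^2+3a_j^2+\frac{a_0^2}\pi\ln\frac{T_0}{T_1}+2a_1^2
\le\frac1\pi\sum_{i=1}^{j-1}a_i^2+6a_j^2\le(1-\eta)^5V(j+19).
\]
The last step holds because $v$ increases and $6\pi<19$. By \eqref{eq:cum},
\[
\sum_{i\le j}\gamma_i(0)\le(1-\eta)^4V(j+19)\le U_j-(1-\eta)^4v(1).
\]
As $v(1)\sim1/\bl$, the first claim follows.

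The bound on $\Gamma_0$ holds because $\gamma_0\le\gamma$. For $j\ge1$,
\[
\Gamma_j\le w_{j-1}\gamma_j(0)\le w_{j-1}U_j=O(nq^{-3}e^{-j}j^2/\ell).
\]
So $\sum_{j\ge1}e^{\theta_j}\Gamma_j=O(Z/q)$.
\end{proof}

\begin{lemma}\label{lem:private}
The mechanism is $(\eps,\delta)$-DP under every sub-Poissonian sampler.
\end{lemma}

\begin{proof}
Let $B$ consist of columns $p_1,\dots,p_n$ of $\bC$. By Lemmas~\ref{lem:dom} and~\ref{lem:oneside}, it suffices to bound $H_{e^\eps}(P,Q)$ in Theorem~\ref{thm:multi} for this $B$. Put $K_j(t,t')=\gamma_j(|p_t-p_{t'}|)$. Then $\sum_jK_j$ is the Gram matrix of the same columns with their rows extended to infinity. Hence $B^\top B\preceq\sum_jK_j$.

Since $p_{t+r}-p_t\ge rg_t$ and $\gamma$ decreases, the average row sum of $K_0$ is at most
\[
\gamma(0)+\frac2n\sum_t\sum_{r\ge1}\gamma(rg_t)\le\gamma(0)+\kappa\,C(1)^2=:\bar\Gamma .
\]
By \eqref{eq:C1} and Lemma~\ref{lem:layers}, $\nu\le(1-\eta)/(2q^2\ell)$ and $\nu'=O(1/(q^2\ell))$. As $\eps/k\ge1/q$ and $q\to\infty$,
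\[
J\ge\frac{4q^2\ell}{1-\eta}\big(\sqrt{1+1/q}-1\big)^2=\frac{(1-o(1))\ell}{1-\eta}\ge\ell+\eps .
\]
So the first term in Theorem~\ref{thm:multi} is at most $\eps e^{-\ell}/\ell=\delta/\ell$.

For the second term, $\lambda_0=4\bl/\eta$ and $\zeta_0\ge\eta/4$. For $j\ge1$, \eqref{eq:V} gives $U_j/2+\sqrt{2\bl U_j}\le(1-\eta)^2(j+20)$. So $\zeta_j\ge\eta(j+20)/2$. Also $U_j\le2(j+20)$, so $\lambda_j\zeta_j\ge\frac\eta2\sqrt{\bl j}$. Hence $\sum_je^{-\lambda_j\zeta_j}=o(1)$. Finally, $k\lambda_0\nu'=O(\ln q/q)$ and $ke^{-\bl}=k\delta/(\eps q)\le\delta$. The second term is therefore $o(\delta)$.
\end{proof}

\subsection{Error}

\begin{lemma}\label{lem:error}
At every position $p\ge1$, the squared error of the Toeplitz mechanism is at most
\[
p/C(1)^2+(1+O(\eta))L+o(G+L).
\]
\end{lemma}

\begin{proof}
The error is the sum of squares of the first $p$ coefficients of $1/((1-z)C(z))$. The function $C$ is analytic with positive real part near the closed unit disc. Kaluza's theorem \cite{kaluza} says that the reciprocal of a power series with positive log-convex coefficients has non-positive coefficients after the constant one. Therefore
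\[
\frac1{(1-z)C(z)}=\frac{1/C(1)}{1-z}+D(z),\qquad D(z)=\frac{1/C(z)-1/C(1)}{1-z},
\]
where $D$ has non-negative coefficients $D_s$. It also follows that $\mathrm{Re}(1/C(z))\ge1/C(1)$ when $|z|=1$. So on the unit circle,
\[
|D(z)|\le\frac1{|1-z|\,|C(z)|},\qquad |D(z)|\le D(1)=\frac{C'(1)}{C(1)^2}\le\frac{T_0}{2C(1)}.
\]
Using $C(1)\ge a_0\sqrt{T_0}$, the error is at most
\[
\frac p{C(1)^2}+\frac{2D(1)}{C(1)}+\sum_sD_s^2\le\frac p{C(1)^2}+\frac1{a_0^2}+\frac1\pi\int_0^\pi|D(e^{i\omega})|^2d\omega .
\]

Let $z=e^{i\omega}$ with $0<\omega\le\pi$. All summands of $C(z)$ have argument in $[0,\pi/4]$, so dropping some of them can only decrease $|C(z)|$. Put $\omega_j=1/(\eta T_j)$ for $j\ge1$. If $\omega_j\le\pi$ then $j\le m$. We split the integral into three ranges.

\emph{The range $\omega\le1/T_0$.} The bound $|D|\le D(1)$ gives a contribution of $O(a_0^{-2})$.

\emph{The range $1/T_0<\omega\le\min\{\omega_1,\pi\}$.} Here $|C(z)|^2\ge a_0^2/|1-\rho_0z|\ge a_0^2/(2\omega)$. The contribution is $O(a_0^{-2}\ln\min\{q,\sqrt n\})$. Since $a_0^{-2}=O(q^2\ell/\min\{q,\sqrt n\})$, all the terms involving $a_0$ are $o(q^2\ell)=o(G+L)$.

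\emph{The range $\omega_j<\omega\le\min\{\omega_{j+1},\pi\}$.} For $i\le j$,
\[
\frac{1-\rho_iz}{1-z}=1+\frac z{T_i(1-z)}=1+O(\eta).
\]
So $|C(z)|^2\ge(1-O(\eta))a_j^2/|1-z|$. Also $1/|1-z|\le1/\omega+1$. Together these ranges contribute at most
\[
\frac{1+O(\eta)}\pi\sum_{j=1}^m\frac1{a_j^2}+O(a_1^{-2})
\le\frac{1+O(\eta)}{\pi^2}\Big(\frac h2+\bl\ln h+\sqrt{\bl h}\Big)+O(\bl),
\]
by \eqref{eq:V} and $m\le h$. Now $\sqrt{\bl h}=o(h+\bl\ln h)$ and $\bl=o(q^2\ell)$. Moreover $\ln q\ln h\le\ln^2q+\ln^2h=o(q^2\ell+h)$, so $\bl$ can be replaced by $\ell$. The bound becomes $(1+O(\eta))L+o(G+L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Privacy is Lemma~\ref{lem:private}. By Lemma~\ref{lem:error} and \eqref{eq:C1}, the error in round $t$ is at most
\[
(1+O(\eta))\Big(\frac{\kappa p_t}nG+L\Big)+o(G+L).
\]
For $\bC_1$ take all $g_t=1$, so that $\kappa p_t/n\le1$. For $\bC_2$ take $g_t=\lceil\eta^{-1}(1-t/n+\eta^2)^{-1/2}\rceil$. Comparison with $\int_0^1\sqrt{1-\tau}\,d\tau=\frac23$ gives
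\[
\kappa\le\eta\big(\tfrac23+\eta\big),\qquad
\frac1{n^2}\sum_tp_t=\frac1n\sum_tg_t\frac{n-t+1}n\le1+\eta^{-1}\big(\tfrac23+\eta\big).
\]
So the average of $\kappa p_t/n$ is at most $\frac49+O(\eta)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We attack with one example whose gradients are fixed in advance. Let $\xi\in\R^{n\times n}$ have independent columns $N(0,\Sigma)$, for any covariance $\Sigma$. Let $u\in\R^{n\times n}$ have rows in the unit ball, and let $u_S$ be $u$ with the rows outside $S$ set to zero. Define
\[
\delta_u(\Sigma)=H_{e^\eps}\big(\mathrm{law}(\xi+u_S),\mathrm{law}(\xi)\big).
\]
A private mechanism has $\delta_u(\Sigma)\le\delta$ for $\Sigma=(\bC^\top\bC)^{-1}$ and every $u$. The lemmas below need only $\delta_u(\Sigma)=O(\delta)$.

Let $W_t$ be the $t$th prefix sum of one column of $\xi$. For an interval of rounds $I$, which we call a \emph{window}, let $\bar W_I$ be the average of $W_t$ over $I$. Then
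\begin{equation}\label{eq:decomp}
\frac1{|I|}\sum_{t\in I}\E W_t^2=\E\bar W_I^2+\mathcal E_I,\qquad
\mathcal E_I:=\frac1{|I|}\sum_{t\in I}\E(W_t-\bar W_I)^2 .
\end{equation}
The first part will yield $G$ and the second $L$. Put $\ell_0=(1-\eta)\ell$ and $\beta=\sqrt{2\ell_0}$. We use
\begin{equation}\label{eq:tail}
e^{-\ell}=o(\bar\Phi(\beta)),\qquad \bar\Phi(x+y)\le e^{-xy-y^2/2}\,\bar\Phi(x)\quad(y\ge0).
\end{equation}
The second bound follows by integrating $\varphi(s+y)=\varphi(s)e^{-sy-y^2/2}$ over $s\ge x$.

\subsection{Window averages}

Partition $[n]$ into windows, and give them weights $\alpha_I\ge0$ that sum to one. Let $\Omega_t$ be the total weight of the windows that start in round $t$ or later, and let $\tau=\frac1n\sum_t\sqrt{\Omega_t}$. Assign a separate column to each window. Let $u_{t,I}=\sqrt{\alpha_I/\Omega_t}$ if $I$ starts in round $t$ or later and $\Omega_t>0$. All other entries of $u$ are zero.

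\begin{lemma}\label{lem:coarse}
If the sampler is balanced, $\tau\ge\frac12$ and $\delta_u(\Sigma)=O(\delta)$, then $\sum_I\alpha_I\E\bar W_I^2\ge(1-\eta)^5\tau^2G$.
\end{lemma}

\begin{proof}
Let $Y=\sum_I\sqrt{\alpha_I}\,\bar W_I$, where the term for $I$ is computed from the column of $I$. Its variance is $\sum_I\alpha_I\E\bar W_I^2$. Adding $u_S$ shifts $Y$ by $X=\sum_{t\in S}\sqrt{\Omega_t}$, which satisfies $0\le X\le|S|$ and $\E X=\tau k$. Let $X'=\min\{X,k/\eta\}$. Then $\E(X-X')\le\eta\,\E X^2/(4k)\le\eta\tau k$.

Suppose the claim fails. Then $Y$ has standard deviation less than $\sigma=(1-\eta)^2\tau k\beta/\eps$. Add independent Gaussian noise to make it exactly $\sigma$. The event $Y>\beta\sigma$ has probability $\bar\Phi(\beta)$ without the example.

We have $X'/\sigma\le\beta$, and $\E X'/\sigma\ge y:=\eps/((1-\eta)\beta)$. Since $\bar\Phi$ is convex on $[0,\infty)$, the probability with the example is at least
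\[
\E\,\bar\Phi(\beta-X'/\sigma)\ge\bar\Phi(\beta-y)\ge e^{\beta y-y^2/2}\bar\Phi(\beta)\ge e^{(1+\eta)\eps}\bar\Phi(\beta).
\]
So $\delta_u(\Sigma)\ge\eta\eps\bar\Phi(\beta)$. By \eqref{eq:tail} this is not $O(\eps e^{-\ell})=O(\delta)$, a contradiction.
\end{proof}

\subsection{Fluctuations within a window}

Let $u'$ have ones in its first column and zeros elsewhere. In this subsection $\xi$ denotes the first column of the noise.

\begin{lemma}\label{lem:fine}
If the sampler is balanced and $\delta_{u'}(\Sigma)=O(\delta)$, then every window $I$ with $|I|\ge\eta n$ has $\mathcal E_I\ge(1-O(\eta))L$.
\end{lemma}

\begin{proof}
By adding arbitrarily small independent noise, we may assume that $\Sigma$ is non-singular. Write $I=\{t_0,\dots,t_0+N-1\}$.

\emph{Step 1: split the error across scales.} Let $F(y)=W_{\lfloor y\rfloor}-\bar W_I$ for real $y\in[t_0,t_0+N)$, and $F(y)=0$ elsewhere. With $\hat F(\omega)=\int F(y)e^{-i\omega y}dy$, define
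\[
\mu(d\omega)=\frac{\E|\hat F(\omega)|^2}{2\pi N}\,d\omega .
\]
By Plancherel, $\mu$ has total mass $\mathcal E_I$. Let $\phi(y)=(1-|y|)_+$. Then $\hat\phi\ge0$ and $\int_0^\infty\hat\phi=\pi$. For $s\in\R$ put
\[
r_s=\eta Ne^{-s},\qquad\psi_s(\omega)=r_s|\omega|\,\hat\phi(r_s\omega),\qquad E(s)=\frac1\pi\int\psi_s\,d\mu .
\]
We have $\int_\R\psi_s(\omega)\,ds=\pi$ for $\omega\ne0$. Hence $\int_\R E(s)\,ds=\mathcal E_I$. The function $E$ is continuous and positive.

\emph{Step 2: build a filter for this noise.} Fix $0<s\le s_*:=\ln(\eta^2N)$, and let
\[
R(s)=\int_0^s\frac{ds'}{\pi^2E(s')},\qquad\lambda(s')=\frac1{\pi^2R(s)E(s')},\qquad f(y)=\int_0^s\lambda(s')\,\phi(y/r_{s'})\,ds' .
\]
Here $\lambda$ is a probability density on $[0,s]$. So $f$ is non-negative, Lipschitz, and zero for $|y|\ge\eta N$. Also $f(y)\ge1-\eta$ for $|y|\le w:=\eta r_s$, and $w\ge1$.

For a real center $x\in[t_0+\eta N,\,t_0+N-\eta N]$, summation by parts gives
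\[
Y_x:=\sum_tf(t-x)\,\xi_t=-\int f'(y-x)F(y)\,dy .
\]
By Cauchy--Schwarz,
\[
|\omega\hat f(\omega)|^2=\Big(\int_0^s\lambda(s')\psi_{s'}(\omega)\,ds'\Big)^2\le\pi\int_0^s\lambda(s')^2\psi_{s'}(\omega)\,ds'.
\]
Plancherel then gives
\[
\frac1N\int\E Y_x^2\,dx\le\int|\omega\hat f(\omega)|^2\mu(d\omega)\le\pi^2\int_0^s\lambda^2E=\frac1{R(s)}.
\]
Call a center \emph{good} if $\E Y_x^2\le\sigma^2:=1/((1-3\eta)R(s))$. The centers form an interval of length $(1-2\eta)N$. By Markov's inequality, the good ones have measure at least $\eta N$.

\emph{Step 3: scan over good centers.} Cut $[t_0,t_0+N)$ into cells of length $\lfloor w\rfloor$, the last possibly shorter. There are at most $3e^s/\eta^2$ cells. Choose one good center in each cell that has one. These cells contain a set $I'$ of at least $\eta N\ge\eta^2n$ rounds. By Cauchy--Schwarz,
\[
\Pr[S\cap I'\ne\emptyset]\ge\frac{(\E|S\cap I'|)^2}{\E|S|^2}\ge\frac{\eta^4}2 .
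\]
When $S$ meets $I'$, the example shifts some chosen $Y_x$ by at least $1-\eta$. Other participations cannot cancel this shift, because $f\ge0$.

Add independent Gaussian noise so that each chosen $Y_x$ has variance exactly $\sigma^2$. Put $a=(1-\eta)/\sigma$, and consider the event that some chosen $Y_x$ exceeds $(\beta+a)\sigma$. The privacy assumption and a union bound give
\[
\frac{\eta^4}2\bar\Phi(\beta)\le e^\eps\,\frac{3e^s}{\eta^2}\,\bar\Phi(\beta+a)+O(\delta).
\]
By \eqref{eq:tail}, $\delta=o(\bar\Phi(\beta))$, and therefore $a\beta+a^2/2\le s+c$ for a constant $c\ge1$. By \eqref{eq:V}, this says $a^2\le V_{\ell_0}(s+c)$. With $\vartheta=(1-\eta)^2(1-3\eta)$, we have shown
\begin{equation}\label{eq:barrier}
\vartheta R(s)\le V_{\ell_0}(s+c)\qquad\text{for all }0\le s\le s_* .
\end{equation}

\emph{Step 4: minimize the error subject to \eqref{eq:barrier}.} Let $y(s)=\vartheta/(\pi^2E(s))$ and $\tilde v(s)=v_{\ell_0}(s+c)$. Then \eqref{eq:barrier} says that $\int_0^s(y-\tilde v)\le V_{\ell_0}(c)$ for all $s\le s_*$. The function $\tilde v^{-2}$ is positive and decreasing. Integration by parts and \eqref{eq:V} give
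\[
\int_0^{s_*}\frac{y-\tilde v}{\tilde v^2}\le\frac{V_{\ell_0}(c)}{v_{\ell_0}(c)^2}=\frac{c+\ell_0}2 .
\]
By convexity, $1/y\ge1/\tilde v-(y-\tilde v)/\tilde v^2$. Using \eqref{eq:V} once more,
\[
\frac{\pi^2\mathcal E_I}{\vartheta}\ge\int_0^{s_*}\frac1y\ge\frac{s_*}2+\ell_0\ln\frac{s_*+c}c-\frac{c+\ell_0}2 .
\]
Since $s_*=h-O(1)$, the right side is at least $(1-\eta-o(1))(h/2+\ell\ln h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Partition $[n]$ into windows of lengths between $\eta n$ and $2\eta n$. For $\MaxSE$, put all the weight on the last window, so that $\tau\ge1-2\eta$. For $\MSE$, put $\alpha_I=|I|/n$. Then $\Omega_t\ge1-t/n-2\eta$, so $\tau\ge\frac23-O(\eta)$. In either case the error is at least
\[
\mathcal L(\Sigma):=\sum_I\frac{\alpha_I}{|I|}\sum_{t\in I}(\bA\Sigma\bA^\top)_{t,t}.
\]
By \eqref{eq:decomp} and Lemmas~\ref{lem:coarse} and~\ref{lem:fine},
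\begin{equation}\label{eq:lower}
\delta_u(\Sigma),\,\delta_{u'}(\Sigma)=O(\delta)\quad\Longrightarrow\quad\mathcal L(\Sigma)\ge(1-O(\eta))(\tau^2G+L).
\end{equation}
This proves both bounds.
\end{proof}

\subsection{Beyond Gaussian noise}

A \emph{sum mechanism} in dimension $d$ is any randomized map $\mathcal M$ from the batch sums $\bx\in\R^{n\times d}$ to an estimate of $\bA\bx$. Its errors, per coordinate, are
\[
\MaxSE=\sup_{\bx,t}\tfrac1d\E\|(\mathcal M(\bx)-\bA\bx)_{t,:}\|_2^2,\qquad
\MSE=\sup_\bx\tfrac1{nd}\E\|\mathcal M(\bx)-\bA\bx\|_F^2 .
\]
We require $(\eps,\delta)$-DP for datasets of every size, but only for non-adaptive gradients. Let $\MaxSE_d^*$ and $\MSE_d^*$ be the infima over all balanced samplers and all such mechanisms.

\begin{theorem}\label{thm:sum}
In the regime of Theorem~\ref{thm:main}, with the limit in $d$ taken first,
\[
\liminf_{d\to\infty}\MaxSE^*_d=(1+o(1))(G+L),\qquad\liminf_{d\to\infty}\MSE^*_d=(1+o(1))(\tfrac49G+L).
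\]
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. For the lower bounds, fix $n,k,\eps,\delta$ and one of the two metrics. Suppose that error at most $\mathcal B$ is achievable in arbitrarily large dimensions. The inequality $H_{e^\eps}\le\delta$ is preserved by mixing. It is also preserved by weak limits, since it can be tested on Lipschitz functions with values in $[0,1]$.

\emph{Reduction to additive noise.} Fix $d$, a sampler and $\mathcal M$, and let $\mathcal N(\bx)=\bA^{-1}\mathcal M(\bx)-\bx$. Draw $Y$ uniformly from $[-R,R]^{n\times d}$. Form a dataset of $N$ examples, each with gradient $\frac n{kN}Y_{t,:}$ in round $t$. For large $N$ these gradients lie in the unit ball. The batch sums are $\Lambda Y$, where $\Lambda$ is diagonal, independent of $Y$, and tends to $I$ in probability as $N\to\infty$.

Compare this dataset with the one that has an extra example with gradients $\tilde u$. For each fixed $Y$, releasing $\bA^{-1}\mathcal M(\cdot)-Y$ is a post-processing. This release equals
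\[
\mathcal N(\Lambda Y+\Upsilon)+\Upsilon+(\Lambda-I)Y,
\]
where $\Upsilon=\tilde u_S$ with the extra example and $\Upsilon=0$ without it. As $N\to\infty$, the law of $\Lambda Y$ tends to that of $Y$ in total variation, and the last term vanishes in probability. As $R\to\infty$, the total variation distance between $Y$ and any fixed translate of $Y$ tends to zero.

The variables $\mathcal N(Y)$ have bounded second moments, so they converge weakly along a subsequence to some $\Xi$. We conclude that $H_{e^\eps}(\mathrm{law}(\Xi+\tilde u_S),\mathrm{law}(\Xi))\le\delta$ for every $\tilde u$, with $\Xi$ independent of $S$. By Fatou's lemma, the additive noise $\Xi$ has error at most $\mathcal B$.

\emph{Reduction to a Gaussian mixture.} Multiplying $\Xi$ on the right by an independent Haar orthogonal matrix $O$ preserves both conclusions. Take $\tilde u$ supported on the first $n$ columns. Release those columns, together with $\hat\Sigma$, which is $1/d$ times the Gram matrix of the rows of the remaining $n\times(d-n)$ block. The extra example does not affect $\hat\Sigma$.

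Given $\Xi$, the first $n$ columns of $\Xi O$ are distributed as $(\Xi\Xi^\top/d)^{1/2}\sqrt d\,O_{1:n,1:n}$. As $d\to\infty$, the block $\sqrt d\,O_{1:n,1:n}$ converges weakly to a standard Gaussian matrix. The matrices $\Xi\Xi^\top/d$ are tight, and $\hat\Sigma-\Xi\Xi^\top/d\to0$ in probability. Balanced samplers form a compact set.

Along a subsequence we therefore obtain a balanced sampler and a random covariance $\Sigma$ that is itself released. Given $\Sigma$, the noise has independent $N(0,\Sigma)$ columns. It follows that
\[
\E\,\delta_u(\Sigma)\le\delta,\qquad\E\,\delta_{u'}(\Sigma)\le\delta,\qquad\E\,\mathcal L(\Sigma)\le\mathcal B.
\]
So some realization satisfies $\mathcal L(\Sigma)/\mathcal B+\eta(\delta_u(\Sigma)+\delta_{u'}(\Sigma))/\delta\le1+2\eta$. For this realization, \eqref{eq:lower} gives $(1+2\eta)\mathcal B\ge(1-O(\eta))(\tau^2G+L)$.
\end{proof}

\section{The Cost of Reusing Bins}

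\begin{theorem}\label{thm:reuse}
Let $n=kb$ and use reused balls-in-bins. Let $b\to\infty$ and $\eps/\delta\to\infty$ with $\eps$ bounded. Every $(\eps,\delta)$-DP correlated noise mechanism satisfies
\[
\MSE\ge(1-o(1))\big(\tfrac49G+kL_b\big).
\]
If moreover $k$ and $\eps$ are fixed, then the optimal $\MSE$ and the optimal $\MaxSE$ both equal $(1+o(1))kL$, and a non-negative Toeplitz matrix attains them.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Partition $[b]$ into windows of lengths between $\eta b$ and $2\eta b$, and partition every epoch in the same way. Lemma~\ref{lem:coarse} with $\alpha_I=|I|/n$ shows that the window averages contribute $(1-O(\eta))\frac49G$ to the $\MSE$.

Now let the example's gradient throughout epoch $j$ be the $j$th basis vector. From the output form
\[
\tilde\xi_i=\frac1k\sum_{j=1}^k\xi_{i+(j-1)b,\,j},\qquad i\in[b].
\]
The example shifts one uniformly random coordinate of $\tilde\xi$ by $1$. So Lemma~\ref{lem:fine} applies to $\tilde\xi$, with $(n,k)$ replaced by $(b,1)$. The columns of $\xi$ are independent, so the fluctuation of $\tilde\xi$ on a window $I\subseteq[b]$ is $k^{-2}\sum_j\mathcal E_{I+(j-1)b}$. Hence
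\[
\frac1k\sum_j\mathcal E_{I+(j-1)b}\ge(1-O(\eta))kL_b.
\]
Averaging over $I$ and using \eqref{eq:decomp} proves the first claim.

\emph{Upper bound.} Take the coefficients $c_t$ of Section~\ref{sec:upper} for the parameters $(b,1)$ and without padding. Use the $n\times n$ Toeplitz matrix with coefficients $c_t/\sqrt k$. Its dominating pair has the form in Theorem~\ref{thm:multi}, with one uniform participation in $[b]$ and with layers
\[
\tilde K_j(i,i')=\frac1k\sum_{r,r'=0}^{k-1}\gamma_j\big(|i-i'+(r-r')b|\big).
\]
These layers have row sums at most $\Gamma_j$. Since $\gamma_j$ is non-increasing, their diagonals are at most $\gamma_j(0)+\Gamma_j/b$. The total excess is $\sum_j\Gamma_j/b=O(1/(q^2\ell))=o(1/\bl)$, which the slack in Lemma~\ref{lem:layers} absorbs. The proof of Lemma~\ref{lem:private} now applies unchanged, with $\bar\Gamma=C(1)^2$.

By Lemma~\ref{lem:error}, every round has error at most $O(k^2q^2\ell)+(1+O(\eta))kL_b$. For fixed $k$ and $\eps$ we have $q^2\ell=o(L_b)$ and $L_b\sim L$. This matches the lower bound, since $\MaxSE\ge\MSE$.
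\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:oneside}}\label{app}

We reduce to one dimension with Ehrhard's inequality, as in \cite{pv}. We then use a one-dimensional contraction property in the spirit of \cite{caff}.

The function $F=\ln(dP/dQ)$ is convex and real analytic. If it is constant, then $P=Q$. Otherwise it is unbounded above and its level sets are null. Ehrhard's inequality \cite{ehrhard} states that for convex sets $A,B$ and $\lambda\in[0,1]$,
\[
\Phi^{-1}\big(Q(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(Q(A))+(1-\lambda)\Phi^{-1}(Q(B)).
\]
So $t\mapsto\Phi^{-1}(Q(F\le t))$ is a concave increasing bijection from $(\inf F,\infty)$ to $\R$. Let $\psi$ be its inverse, which is convex and increasing. The statistic $\Theta=\psi^{-1}(F)$ is standard normal under $Q$, and has density $p=e^\psi\varphi$ under $P$. With $\Pi(x)=P(\Theta\le x)$, we have
\[
H_{e^\eps}(Q,P)=\sup_x\big(\Phi(x)-e^\eps\Pi(x)\big).
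\]

We claim that $x-\Phi^{-1}(\Pi(x))$ is non-decreasing. Fix $x$, and let $a$ be a subgradient of $\psi$ at $x$. Then $p(y)\ge c\,\varphi(y-a)$ for all $y$, where $c=p(x)/\varphi(x-a)$. Integrating on each side of $x$ shows that $c\le1$ and $\Pi(x)=c\,\Phi(x-a)+(1-c)y_0$ for some $y_0\in[0,1]$. The function $\varphi\circ\Phi^{-1}$ is concave and non-negative, so
\[
\varphi(\Phi^{-1}(\Pi(x)))\ge c\,\varphi(x-a)=p(x).
\]
Thus $\Phi^{-1}\circ\Pi$ has derivative at most $1$, which proves the claim.

Let $\delta_0=H_{e^\eps}(P,Q)\in(0,1)$. Choose $\mu>0$ with $H_{e^\eps}(N(\mu,1),N(0,1))=\delta_0$, and let $(x_0,\infty)$ be the event attaining this value. By symmetry of the Gaussian pair, $\Phi(x)-e^\eps\Phi(x-\mu)\le\delta_0$ for all $x$. By the definition of $\delta_0$,
\[
\Pi(x)\ge1-\delta_0-e^\eps\bar\Phi(x)\quad\text{for all }x,
\]
and at $x=x_0$ the right side equals $\Phi(x_0-\mu)$.

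For $x\le x_0$, the claim now gives $\Pi(x)\ge\Phi(x-\mu)$, so $\Phi(x)-e^\eps\Pi(x)\le\delta_0$. For $x\ge x_0$,
\[
\Phi(x)-e^\eps\Pi(x)\le1-e^\eps(1-\delta_0)+(e^{2\eps}-1)\bar\Phi(x).
\]
The right side is non-increasing in $x$, and at $x_0$ it equals $\Phi(x_0)-e^\eps\Phi(x_0-\mu)\le\delta_0$. Hence $H_{e^\eps}(Q,P)\le\delta_0$. \qed

\end{document}
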